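# Integer Partitions and Anti-Stalling Pivoting Rules

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Magnanti and Orlin showed that a suitable choice of entering variables keeps the simplex method from cycling, however ties in the ratio test are broken. We show that the same control gives a subexponential bound on the number of pivots. For any linear program with $m$ equations, and under arbitrary tie-breaking, our deterministic entering rule makes at most $(\sigma+1)\exp(\pi\sqrt{2\sigma/3})$ pivots at a nonoptimal vertex with $\sigma$ zero basic variables. It makes $m^{O(\log m)}$ nondegenerate pivots. It therefore reaches an optimal solution or an unbounded edge in $\exp(O(\sqrt m))$ pivots. This count omits any further degenerate pivots needed to make the reduced costs nonnegative. The rule solves auxiliary linear programs, and takes polynomial time per pivot on rational data. There is a corresponding rule for the dual simplex method.

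---

A simplex pivot involves two decisions: which variable with negative reduced cost enters the basis, and which of the variables tied in the ratio test exits. On a degenerate problem, poor decisions can make the method cycle. They can also make it *stall*, that is, spend exponentially many pivots at one vertex without cycling (Cunningham [1979]). The perturbation method (Charnes [1952]) prevents cycling through the second decision, and the rule of Bland [1977] uses both. Magnanti and Orlin [1988] proved that the first decision suffices: their parametric rule terminates from any feasible basis, whichever tied variables exit. Dantzig [1989] studied a related scheme, and Terlaky and Zhang [1993] survey the area. The parametric argument shows that no basis repeats, but parametric paths can be exponentially long (Murty [1980]).

The stronger bounds known to us for general linear programs rely on nondegeneracy or on control of the exiting variable. This is true of the randomized subexponential rules of Kalai [1992b] and of Matoušek, Sharir and Welzl [1996]. It is also true of the quasi-polynomial paths of Kalai and Kleitman [1992] and Kalai [1992a], once these are read as sequences of bases. Given an improving feasible direction, Kukharenko and Sanità [2026] leave a vertex after linearly many degenerate pivots. Black, Kafer and Sanità [2026] and Sanità [2026] extend that approach to shadow edges and to 0/1 polytopes. All three papers choose the exiting variable. How much speed can be guaranteed when that choice is given up?

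In this note we give an entering rule with two guarantees under arbitrary tie-breaking. The number of vertices it visits is quasi-polynomial in the number $m$ of equations. The number of pivots it makes at a nonoptimal vertex with $\sigma$ zero basic variables is $\exp(O(\sqrt\sigma))$. To our knowledge, this is the first subexponential bound for general linear programs that leaves the exiting variable free. An example shows that no entering rule can replace $\sqrt\sigma$ by $o(\sigma^{1/3})$.

Two qualifications apply. First, like the rule of Kukharenko and Sanità, our rules use information that is as hard to obtain as the solution of a linear program. They bound the number of simplex pivots and are not offered as faster algorithms. Second, we count pivots until the basic *solution* is optimal. If that solution is degenerate, some reduced costs may still be negative. One may stop there, or continue with the Magnanti–Orlin rule, for which we claim only finiteness.

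The idea of steering the simplex method by a known better point or direction, and of keeping its zero variables out of the basis, appears in Kukharenko and Sanità [2026]. The halving recursion in the second section is adapted from Kalai [1992a] and Kalai and Kleitman [1992]. The square root arises from a trade-off like the one that Jurdziński, Paterson and Zwick [2008] use for parity games. The main new ingredient is an integer partition, attached to each basis, that decreases for every possible exiting variable.

## A Partition Attached to Each Basis

We study the problem

$$\text{minimize } cx \quad\text{subject to}\quad Ax=b,\quad x\ge 0, \tag{P}$$

where $A$ is an $m\times n$ matrix of rank $m$ and $1\le m<n$. Put $k=n-m-1$. We treat a basis $B$ as a set of $m$ column indices, and write $B+s$ and $B-r$ for adding and removing an index. Its basic solution is $x(B)$, and $z(B)=cx(B)$. We write $\bar c_s$ for a reduced cost and $\bar a_s=A_B^{-1}A_s$ for an updated column, with entries $\bar a_{rs}$, $r\in B$. The *degeneracy* of a vertex is $m$ minus the number of its positive components.

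An *iteration* at a feasible basis selects an index $s$ with $\bar c_s<0$. If $\bar a_s\le0$, the method stops with an *unbounded column*. Otherwise an index $r$ minimizing $x_r/\bar a_{rs}$ over $\bar a_{rs}>0$ exits. We assume nothing about the choice of $r$. It may be made by an adversary who knows our rule.

Fix $\tau\in\{0,1\}$, a real number $\gamma$, and an index set $S$, and consider the system

$$Ay=\tau b,\qquad cy=\gamma,\qquad y_j\ge0\ \text{ for } j\notin S. \tag{Q}$$

Its solutions will be target points when $\tau=1$ and improving directions when $\tau=0$. Call a basis $B$ *pending* if $S\subseteq B$ and $\tau z(B)>\gamma$.

Let $\hat A$ be $A$ with the row $c$ appended. A *guide* is a set $D\supseteq S$ of $m+1$ indices such that $\hat A_D$ is nonsingular and (Q) has a solution that vanishes outside $D$.

**REMARK 1.** If (Q) has a solution and some basis is pending, then a guide exists.

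**PROOF.** Let $B$ be pending. If $c=\mu A$ for some row vector $\mu$, then $\gamma=\tau\mu b=\tau z(B)$, which is false. So $\hat A$ has rank $m+1$. Its columns in $S$ are independent, since $S\subseteq B$.

Take a solution $y$ of (Q) with as few nonzero components outside $S$ as possible. A linear dependence among the columns of $\hat A$ in $S\cup\operatorname{supp}y$ would involve an index outside $S$. Adding a suitable multiple of it to $y$ would then give a solution with fewer such components. Hence these columns are independent, and any basis of $\hat A$ containing them is a guide. ∎

Fix a guide $D^0$. To select the entering variable at $B$, we pivot the columns of $B$ into a copy $D$ of the guide. Since $D$ has $m+1$ columns, one column outside $B$ survives, and that column enters. These auxiliary pivots do not change the simplex basis.

The procedure maintains a set $U\subseteq B\cap D$. It also maintains the solution $y$ of the equations of (Q) that vanishes outside $D$, and keeps $y_j\ge0$ for all $j\notin U$.

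```
SELECT(B)
Begin
    let D = D^0, U = S, i = 0;
    while B is not contained in D do
    begin
        let i = i + 1 and R_i = B \ D;
        for each j in R_i, in increasing order, do
        begin
            solve Â_D w = Â_j;
            among the l in D \ U with w_l ≠ 0, take the smallest
                index l that minimizes y_l / |w_l|;
            let D = D + j - l and U = U + j, and update y;
        end;
    end;
    return the single index s in D \ B;
end.
```

Each exchange is possible. Indeed, $j\notin U$ and the columns in $U+j\subseteq B$ are independent, so $w_l\neq0$ for some $l\in D\setminus U$. The exchange also preserves the sign conditions, because the new value of a component $e\in D\setminus U$ is

$$y_e-w_e\,y_l/w_l\ \ge\ y_e-|w_e|\,y_l/|w_l|\ \ge\ 0 .$$

We call one pass through the while loop a *round*, and define

$$\lambda(B)=(|R_1|,|R_2|,\dots),$$

with zeros after the last round.

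**PROPOSITION 1.** Let $B$ be a pending basis.

(i) SELECT terminates, $k\ge\lambda_1(B)\ge\lambda_2(B)\ge\cdots$, and $\sum_i\lambda_i(B)\le m-|S|$.

(ii) The selected index $s$ has $\bar c_s<0$.

(iii) If $\bar a_{rs}>0$ and $B'=B+s-r$ is pending, then $\lambda(B')$ is lexicographically smaller than $\lambda(B)$.

**PROOF.** (i) An index of $U$ never leaves $D$. The set $R_i$ lies outside $D$ at the start of round $i$ and inside $U$ at its end. So the sets $R_i$ are disjoint nonempty subsets of $B\setminus S$. This gives termination and the bound on the sum. Only $k$ indices lie outside $D^0$, so $|R_1|\le k$. Every index of $R_{i+1}$ was removed from $D$ in round $i$, and that round removes $|R_i|$ indices. Hence $|R_{i+1}|\le|R_i|$.

(ii) At termination $D=B+s$, so the final $y$ satisfies

$$y_B=\tau x_B(B)-y_s\bar a_s,\qquad \gamma=\tau z(B)+\bar c_sy_s. \tag{1}$$

Since $B$ is pending, $\bar c_sy_s<0$. Since $s\notin U$, we have $y_s\ge0$. Therefore $\bar c_s<0$.

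(iii) Let $\theta=x_r(B)/\bar a_{rs}$, so that $z(B')=z(B)+\theta\bar c_s$. By (1) and (ii), the inequality $\tau z(B')>\gamma$ says that $\tau\theta<y_s$. Consequently

$$y_r=\bar a_{rs}(\tau\theta-y_s)<0 ,$$

and $r$ belongs to the final set $U$. Also $r\notin S$, because $S\subseteq B'$. Thus $r\in R_i$ for exactly one $i$.

Only indices of $B$ ever enter $D$, so $s$ belongs to $D$ throughout SELECT($B$). For each set $D$ occurring in that run,

$$B'\setminus D=(B\setminus D)\setminus\{r\}. \tag{2}$$

The outcome of a round depends only on $D$, $U$, and the set of indices to be brought in. By (2) and induction, the first $i-1$ rounds of SELECT($B'$) are identical to those of SELECT($B$). Applying (2) once more, the next set for $B'$ is $R_i-r$. So $\lambda(B')$ agrees with $\lambda(B)$ in its first $i-1$ entries and is smaller by one in entry $i$. ∎

Let $p(\sigma,k)$ be the number of partitions of the integers $0,1,\dots,\sigma$ into parts of size at most $k$. By Proposition 1, the simplex method with SELECT makes at most $p(m-|S|,k)$ consecutive iterations at pending bases. The following estimates are classical.

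**PROPOSITION 2.** $\displaystyle p(\sigma,k)\le\min\left\{\exp\big(\pi\sqrt{2\sigma/3}\big),\ \binom{\sigma+k}{k}\right\}.$

**PROOF.** A partition is determined by the multiplicities of its $k$ possible parts, and these sum to at most $\sigma$. This gives the second bound. The first is clear for $\sigma=0$. For $\sigma>0$ and $t>0$,

$$p(\sigma,k)\le e^{t\sigma}\prod_{j\ge1}(1-e^{-tj})^{-1}.$$

The logarithm of the product equals $\sum_{l\ge1}1/\big(l(e^{tl}-1)\big)$, which is at most $\pi^2/(6t)$. Take $t=\pi/\sqrt{6\sigma}$. ∎

A single guide already gives a subexponential rule.

**COROLLARY 1.** Every feasible problem (P) has an entering rule, depending only on the current basis and one fixed guide, with the following property. From any feasible basis, and under arbitrary tie-breaking, it reaches an optimal solution or an unbounded column within

$$p(m,k)\le\exp\big(\pi\sqrt{2m/3}\big)$$

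iterations. Given the guide, each selection takes $O(m^3)$ arithmetic operations.

**PROOF.** We may assume that the initial solution is not optimal. Let $S=\emptyset$. If (P) has a finite optimal value, let $\gamma$ be that value and let $\tau=1$. A feasible basis is then pending exactly when its solution is not optimal. If (P) is unbounded, let $\tau=0$ and $\gamma=-1$. Every basis is then pending. In both cases (Q) has a solution, so Remark 1 and Proposition 1 apply. SELECT makes at most $m$ exchanges, each costing $O(m^2)$ operations when the inverse of $\hat A_D$ is updated. ∎

## A Primal Pivot Rule

Corollary 1 gives the same bound however mild the degeneracy is. We now confine the subexponential factor to the stalls, where it will depend only on the degeneracy of the vertex.

For disjoint index sets $F$ (fixed) and $U$ (unrestricted), consider

$$\text{minimize } cx\quad\text{subject to}\quad Ax=b,\quad x_j=0\ (j\in F),\quad x_j\ge0\ (j\notin U). \tag*{P(F,U)}$$

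Let $z(F,U)\in[-\infty,+\infty]$ be its optimal value. We use this problem only while the current basis contains $U$ and is disjoint from $F$. All ratio tests are still those of (P). Hence the current solution is feasible for both (P) and $P(F,U)$.

Suppose that the current vertex $x$ is not optimal for $P(F,U)$. The procedure ESCAPE($F,U$) ignores the columns in $F$ and takes

$$\tau=0,\qquad \gamma=-1,\qquad S=U\cup\operatorname{supp}x .$$

The current basis is pending. If $x'$ is a better feasible solution of $P(F,U)$, then $(x'-x)/(cx-cx')$ solves (Q). So a guide exists. The procedure fixes one and iterates with SELECT until a variable of $S$ exits or an unbounded column is found.

**REMARK 2.** If $x$ has degeneracy $\sigma$, then ESCAPE($F,U$) makes at most $p(\sigma,k)$ iterations, all of them at $x$. Its last iteration finds an unbounded column, is nondegenerate, or removes a variable of $U$ from the basis.

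**PROOF.** The basis is pending as long as it contains $S$, and $m-|S|\le\sigma$. A pivot at $x$ is nondegenerate exactly when the exiting variable belongs to $\operatorname{supp}x$. ∎

The full rule is recursive. An unbounded column stops the entire computation. Otherwise a call SOLVE($F,U$) *ends immediately*, together with all calls nested within it, as soon as either

(a) the current solution is optimal for $P(F,U)$, or

(b) a variable of $U$ exits the basis.

These conditions are checked when the call begins and after every pivot, including pivots made in nested calls.

```
SOLVE(F,U)
Begin
 1. ESCAPE(F,U);
 2. list the ρ = m - |U| basic indices j outside U in
        nondecreasing order of z(F + j, U);
    let G be the first ⌈ρ/2⌉ of them and W the last ⌈ρ/2⌉;
 3. SOLVE(F, U ∪ G);
    let g be the index in G that has just exited;
 4. SOLVE(F + g, U);
 5. ESCAPE(F,U);
 6. SOLVE(F, U ∪ W);
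end.
```

**PROPOSITION 3.** Suppose that SOLVE($F,U$) is called at a feasible basis that contains $U$ and is disjoint from $F$. Let $d=n-m-|F|$, and let $h\ge0$ be an integer with $m-|U|<2^h$. Under arbitrary tie-breaking:

(i) every step that is reached is well defined, no variable of $F$ enters, and no variable of $W$ exits during step 6;

(ii) the call ends by (a), by (b), or with an unbounded column;

(iii) the call executes ESCAPE fewer than $2^{h+1}\binom{d+h}{h}$ times, nested calls included.

**PROOF.** We use induction on $d+h$. If $d=0$, the current solution is the only feasible solution of $P(F,U)$, and the call ends at once. If $h=0$, then $U$ is the whole basis, and the call ends no later than its first iteration.

Let $d,h\ge1$, and follow the call for as long as it has not ended. By (a), the current solution is not optimal for $P(F,U)$ when step 1 or step 5 begins, so ESCAPE applies. By Remark 2, if the call continues past either step, then that step has strictly lowered the cost. After step 1 the variable that entered last is basic and lies outside $U$, so $\rho\ge1$.

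The calls in steps 3 and 6 have $\lfloor\rho/2\rfloor<2^{h-1}$ basic variables outside their unrestricted sets. The call in step 4 has parameter $d-1$. So the induction hypothesis applies to each, once we check that its starting basis is suitable. For step 3 this is clear.

The problem $P(F,U\cup G)$ is a relaxation of $P(F,U)$. A current solution that is optimal for the former is thus optimal for the latter. If our call continues after step 3, the nested call must therefore have ended through the exit of some $g\in G$. In particular $g$ is nonbasic, as step 4 requires.

If our call continues after step 4, then no variable of $U$ has exited, so the current cost is $z(F+g,U)$. After step 5, and for the rest of the call,

$$cx<z(F+g,U)\le z(F+j,U)\qquad\text{for all } j\in W.$$

Since $x$ is feasible for (P) and vanishes on $F$, this forces $x_j>0$ for all $j\in W$. So the variables of $W$ are basic when step 6 begins and do not exit during it. The call in step 6 can then end only with an unbounded column, an exit from $U$, or a solution that is optimal for a relaxation of $P(F,U)$. Each of these ends our call as well. Every ESCAPE in the call ignores the columns of $F$. This proves (i) and (ii).

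The number of executions of ESCAPE is at most

$$2+2\left[2^{h}\binom{d+h-1}{h-1}-1\right]+\left[2^{h+1}\binom{d+h-1}{h}-1\right]=2^{h+1}\binom{d+h}{h}-1 .$$

This proves (iii). ∎

To start the rule, take an optimal basic solution of (P) if there is one. Otherwise take a basic feasible solution of $Ay=0$, $cy=-1$, $y\ge0$. Either vector has at most $m+1$ nonzero components. Let $F^0$ consist of the initially nonbasic indices at which it vanishes. Then $P(F^0,\emptyset)$ has the same optimal value as (P), and $n-m-|F^0|\le m+1$. Our entering rule is SOLVE($F^0,\emptyset$), with all auxiliary choices made by a fixed convention.

**THEOREM.** Let $h=1+\lfloor\log_2m\rfloor$ and $d=\min(n-m,\,m+1)$, and put

$$K=4m\binom{d+h}{h}\le 4m\,(m+2)^{1+\log_2m}.$$

From any feasible basis of (P), and for every choice of exiting variables allowed by the ratio test, the rule reaches an optimal solution or an unbounded column. Up to that point it makes

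(i) at most $(\sigma+1)\exp\big(\pi\sqrt{2\sigma/3}\big)$ iterations at any vertex of degeneracy $\sigma$;

(ii) fewer than $K$ nondegenerate pivots;

(iii) at most $K\exp\big(\pi\sqrt{2\sigma^*/3}\big)$ iterations in all, where $\sigma^*\le m$ bounds the degeneracy of the nonoptimal vertices visited.

For rational data, each entering variable can be selected in polynomial time.

**PROOF.** The outermost call has $U=\emptyset$ and cannot end by (b). By Proposition 3, it reaches an optimal solution or an unbounded column. Since $2^{h+1}\le4m$, it executes ESCAPE fewer than $K$ times. Every iteration belongs to an ESCAPE, so (ii) and (iii) follow from Remark 2 and Proposition 2.

For (i), it suffices to show that at most $\sigma+1$ executions of ESCAPE take place at one vertex $x$. They are consecutive, since leaving $x$ lowers the cost. Suppose that ESCAPE($F,U$) is followed by another execution at $x$. Then it ended with the degenerate exit of some $r\in U$, and $x_r=0$.

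This pivot leaves the solution unchanged, so the calls that end are exactly those whose unrestricted sets contain $r$. Let SOLVE($F',U'$) be the innermost surviving call. Unrestricted sets grow with nesting, so $U'\subseteq U-r$. The call directly inside it had $r$ in its unrestricted set, and hence was made in step 3 or step 6. Proposition 3(i) excludes step 6.

The surviving call therefore proceeds to step 4 with $g=r$. Either the new call begins with ESCAPE($F'+r,U'$), or it ends at once and step 5 executes ESCAPE($F',U'$). In both cases the next execution has unrestricted set $U'$. Thus the number of indices $j$ in the unrestricted set with $x_j=0$ falls from each execution to the next. That number is initially at most $\sigma$, because unrestricted variables are basic. This proves (i).

Finally, every call either ends at once or begins with an iteration, so only a bounded number of calls begin between two iterations. The work between iterations consists of $O(m)$ linear programs for the values $z(\cdot,\cdot)$, at most one computation of a guide, one run of SELECT, and tests of (a) and (b) for at most $d+h+1$ open calls. Linear programs are solvable in polynomial time (Khachiyan [1979]), and Gaussian elimination turns a solution of (Q) into a guide as in Remark 1. ∎

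For example, the total in (iii) is $m^{O(\log m)}$ whenever $\sigma^*=O(\log^4m)$. If the optimal solution reached is nondegenerate, its reduced costs are already nonnegative. Otherwise the Magnanti–Orlin rule, started at the final basis, makes them nonnegative after finitely many further pivots, again under arbitrary tie-breaking. The combined rule thus keeps their full guarantee and adds the bounds (i)–(iii).

To gauge these bounds, we close the section with an example.

**PROPOSITION 4.** For all integers $k,q\ge1$ there is a problem (P) with $m=qk^2(k+1)/2$ and $n=m+k+1$, and a feasible basis at a nonoptimal vertex, with the following property. Against any entering rule, ties can be broken so that the first $(q+1)^k-1$ pivots are degenerate.

**PROOF.** Minimize $-t$ over nonnegative variables satisfying

$$u_{i,l}=u_{i,0}-4^l\,t,\qquad w_{ij,l}=u_{i,0}+u_{j,0}-3\cdot4^{l-1}t .$$

Here $1\le l\le kq$, with one equation of the first kind for each $i\in\{1,\dots,k\}$ and one of the second kind for each unordered pair of distinct indices. Initially $t$ and the $u_{i,0}$ are nonbasic. Every basis represents the origin. The origin is not optimal, since $t=1$ is feasible when the $u_{i,0}$ are large.

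Once an entering variable is chosen, call the other $k$ nonbasic variables *held*. Scale the pivot direction so that $t=1$. Any variable that is negative in this direction may exit. After it exits, express $t$ in the new nonbasic variables. Only those with positive coefficients may enter next.

Put $H_0=0$ and $H_l=4^l$ for $l\ge1$. Say that coordinate $i$ has *level* $l_i$ if $u_{i,l_i}$ is held. The direction then has $u_{i,0}=H_{l_i}$. The first entering variable must be $t$, so all levels start at $0$. We use two kinds of moves.

*Raising $i$ to a level $l>l_i$.* Let $u_{i,l}$ exit. Since

$$(H_l-H_{l_i})\,t=u_{i,l_i}-u_{i,l},$$

the variable $u_{i,l_i}$ must enter, and $i$ has level $l$.

*Merging $i$ and $j$ at a level $l>\max(l_i,l_j)$.* Let $w_{ij,l}$ exit, which is allowed because $H_{l_i}+H_{l_j}<3\cdot4^{l-1}$. The identity

$$(3\cdot4^{l-1}-H_{l_i}-H_{l_j})\,t=u_{i,l_i}+u_{j,l_j}-w_{ij,l}$$

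leaves the rule two choices. By symmetry, suppose that $u_{j,l_j}$ enters. Raise $i$ to level $l$. The direction now has $u_{j,0}=-4^{l-1}$, so let $u_{j,0}$ exit. Since

$$4^{l-1}t=w_{ij,l}-u_{i,l}-u_{j,0},$$

the variable $w_{ij,l}$ must enter. A merge therefore leaves one of the two coordinates at level $l$ and the other at level $0$.

Suppose that $e$ coordinates have levels which, in increasing order, are at most $0,q,\dots,(e-1)q$. We claim that $(q+1)^e-1$ moves can be made on them, ending with levels at most $q,2q,\dots,eq$. For $e=1$, raise the coordinate $q$ times.

For $e>1$, set aside a highest coordinate and apply the claim to the others. Merge the highest of those with the one set aside, at level $(e-1)q+1$, and set aside the coordinate that receives this level. The others again have levels at most $0,q,\dots,(e-2)q$. Repeat, merging at successive levels up to $eq$, and finish with one more application of the claim. The number of moves is

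$$(q+1)\big((q+1)^{e-1}-1\big)+q=(q+1)^e-1 .$$

Each move contains a pivot, so the case $e=k$ proves the proposition. ∎

In this example $\sigma=m$. For fixed $n-m$, it shows that the bound $O(m^{n-m-1})$ given by Corollary 1 and Proposition 2 has the best possible order. With $q=1$, it gives stalls of length at least $2^{\sigma^{1/3}}-1$. We do not determine the best power of $\sigma$ in the exponent, which lies between $1/3$ and $1/2$.

## Dual Pivot Rules

The results transfer to the dual simplex method. Let $B$ be a dual feasible basis with complement $N$. In terms of the row vector $v=c-\mu A$ of dual slacks, the dual of (P) is equivalent to

$$\text{minimize } v_BA_B^{-1}b\quad\text{subject to}\quad v_N-v_BA_B^{-1}A_N=\bar c_N,\quad v\ge0 .$$

This problem has the form (P), with $n-m$ equations, and its bases are the complements of the bases of $A$. Writing it with respect to another basis changes its objective only by a constant. Its basic values are therefore the reduced costs of (P), and its reduced costs are the basic values of (P).

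A primal iteration on this problem is a dual iteration on (P), with the entering and exiting variables interchanged. An unbounded column is a row proving that (P) is infeasible. The Theorem thus gives the following result.

**COROLLARY 2.** The dual simplex method has a deterministic rule for the exiting variable, computable in polynomial time per pivot for rational data, with the following properties. From any dual feasible basis, and whichever variables tied in the dual ratio test enter, it reaches an optimal dual solution or a row proving infeasibility. Up to that point it makes

(i) at most $(\sigma+1)\exp\big(\pi\sqrt{2\sigma/3}\big)$ iterations at any dual solution with $\sigma$ zero nonbasic reduced costs;

(ii) $n^{O(\log n)}$ pivots that change the dual solution;

(iii) $\exp\big(O(\sqrt{n-m})\big)$ iterations in all.

As in the primal case, the count stops when the solution is optimal. The dual rule of Magnanti and Orlin can then be used to reach a basis that is also primal feasible.

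## References

Black, A.E., S. Kafer and L. Sanità (2026). Escaping degeneracy by following shadow edges. arXiv:2610.12130.

Bland, R.G. (1977). New finite pivoting rules for the simplex method. *Mathematics of Operations Research* 2, 103–107.

Charnes, A. (1952). Optimality and degeneracy in linear programming. *Econometrica* 20, 160–170.

Cunningham, W.H. (1979). Theoretical properties of the network simplex method. *Mathematics of Operations Research* 4, 196–208.

Dantzig, G.B. (1989). Making progress during a stall in the simplex algorithm. *Linear Algebra and its Applications* 114/115, 251–259.

Jurdziński, M., M. Paterson and U. Zwick (2008). A deterministic subexponential algorithm for solving parity games. *SIAM Journal on Computing* 38, 1519–1532.

Kalai, G. (1992a). Upper bounds for the diameter and height of graphs of convex polyhedra. *Discrete and Computational Geometry* 8, 363–372.

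Kalai, G. (1992b). A subexponential randomized simplex algorithm. *Proceedings of the 24th ACM Symposium on Theory of Computing*, 475–482.

Kalai, G. and D.J. Kleitman (1992). A quasi-polynomial bound for the diameter of graphs of polyhedra. *Bulletin of the American Mathematical Society* 26, 315–316.

Khachiyan, L.G. (1979). A polynomial algorithm in linear programming. *Soviet Mathematics Doklady* 20, 191–194.

Kukharenko, K. and L. Sanità (2026). On the number of degenerate simplex pivots. *Mathematical Programming* 216, 757–791.

Magnanti, T.L. and J.B. Orlin (1988). Parametric linear programming and anti-cycling pivoting rules. *Mathematical Programming* 41, 317–325.

Matoušek, J., M. Sharir and E. Welzl (1996). A subexponential bound for linear programming. *Algorithmica* 16, 498–516.

Murty, K.G. (1980). Computational complexity of parametric linear programming. *Mathematical Programming* 19, 213–219.

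Sanità, L. (2026). Polynomial sequences of Simplex pivots on 0/1-polytopes. arXiv:2611.26830.

Terlaky, T. and S. Zhang (1993). Pivot rules for linear programming: a survey on recent theoretical developments. *Annals of Operations Research* 46, 203–233.
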